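\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\ii}[1]{\operatorname{I}\{#1\}}
\newcommand{\eqD}{\overset{\operatorname{D}}=}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}

\begin{document}

\title{Exact lower bounds on the exponential moments of sums Winsorized or trimmed at an order statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an i.i.d.\ sample of size $n$ with a finite nonnegative mean, let the $k$ largest values be either Winsorized or removed, where $1\le k<n$. The exponential moments of both resulting sums are shown to have positive lower bounds that depend on neither the distribution nor the positive tilt parameter. The exact bounds and the unique extremal distributions are described by ordinary differential equations. When only the maximum is removed, the extremal distribution is a centered gamma one, and the best bound valid for all $n$ is $e^{\gamma-1}$, where $\gamma$ is Euler's constant. Explicit asymptotic equivalents of both bounds are found for $k\to\infty$, uniformly in $n$. If also $k/n\to0$, the bounds are $e^{-k+o(k)}$ for trimming and $e^{-(1-\delta)k+o(k)}$ for Winsorization, where $\delta=0.596\dots$ is the Euler--Gompertz constant.
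\end{abstract}

\section{Introduction}\label{intro}

Tilting by a statistic $S$ means passing to the measure with density $e^{cS}/\E e^{cS}$. Estimates under the new measure therefore call for a lower bound on $\E e^{cS}$. If $S$ is a sum of zero-mean random variables (r.v.'s), then $1$ is such a bound. Once the large summands are cut, the mean of $S$ becomes negative, and the bound given by Jensen's inequality vanishes as $c\to\infty$.

Pinelis \cite{pin-lower} found the exact lower bounds for a single r.v.\ $X$ cut at a fixed level $y>0$, given that $\E X\ge0$ and $\E X^2\le\sigma^2$. For the Winsorized variable $\min(y,X)$ his bound stays away from $0$ over all $c>0$. For the truncated variable $X\ii{X<y}$ it does not. Both bounds tend to $0$ as $\sigma\to\infty$, so the condition on the mean alone gives nothing.

In statistics, the level of the cut is commonly taken from the sample itself: the $k$ largest observations are either lowered to the next largest one or discarded. We ask what the exact bounds become for these two operations.

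For i.i.d.\ observations the answer differs from the fixed-level one in two ways. No condition on the variance is needed, and a bound uniform in $c$ holds for discarding as well as for Winsorizing. The simplest instance is the following. If $n\ge2$ and $X_1,\dots,X_n$ are i.i.d.\ with mean zero, then
\begin{equation}\label{eq:euler}
\E\exp\Big\{c\Big(\sum_{i=1}^nX_i-\max_{i\le n}X_i\Big)\Big\}>e^{\gamma-1}=0.655\dots
\quad\text{for all }c>0,
\end{equation}
and no larger constant serves for all $n$. We find the exact bounds for all $n$ and $k$, together with their asymptotics. The advantage of Winsorization observed in \cite{pin-lower} persists, now as a smaller exponential rate of decay in $k$, provided that $k/n$ stays away from $1$.

\section{Results}\label{results}

Take any integers $n>k\ge1$ and put $m:=n-k$. Throughout, $X$ is an integrable r.v.\ with $\E X\ge0$, and $X_{(1)}\le\dots\le X_{(n)}$ are the order statistics of $n$ independent copies of $X$. The trimmed and Winsorized sums are
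\[
T:=X_{(1)}+\dots+X_{(m)},\qquad W:=T+kX_{(m)}.
\]
The quantities to be found are
\[
L_{W;n,k}:=\inf_X\E e^{cW},\qquad L_{T;n,k}:=\inf_X\E e^{cT}.
\]
By rescaling, they do not depend on $c>0$.

Let $U$ be uniformly distributed on $(0,1)$, and write $\eqD$ for equality in distribution. With $0^0:=1$, put
\[
C:=m\binom nk,\qquad
K_{n,j}:=j\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\quad(1\le j\le n).
\]
One has $K_{n,j}=js_n/(s_js_{n-j})$, where $s_j:=j!\,e^j/j^j$ is increasing, and $\sqrt{2\pi j}\le s_j\le e\sqrt j$ for $j\ge1$. Hence
\begin{equation}\label{eq:K}
\sqrt j/e\le K_{n,j}\le j,\qquad\text{and}\qquad K_{n,j}\asymp\sqrt{jn/(n-j)}\quad\text{if }j<n.
\end{equation}
Here $\asymp$ means that the ratio lies between two positive absolute constants.

\subsection{Winsorization}\label{win}

Let
\[
a:=\frac{k+1}n,\qquad b:=1-a=\frac{m-1}n.
\]
If $m=1$, then $W=nT$, and this case is covered by Theorem~\ref{th:trim} below. For $m\ge2$, the exact bound is expressed through the objects introduced in the next proposition.

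\begin{proposition}\label{prop:win}
Suppose that $m\ge2$.
\begin{enumerate}[(I)]
\item There is exactly one $u_*\in(0,1)$ such that
\begin{equation}\label{eq:u*}
\int_0^{u_*}v^{m-1}(1-v)^k\dd v=a\,u_*^m(1-u_*)^k.
\end{equation}
\item There is exactly one pair $(\lambda,H)$, with $\lambda>0$ and $H\in C^1[0,1)\cap C^2(u_*,1)$, such that $h:=H'>0$, $H(u)=u$ on $[0,u_*]$, and
\begin{equation}\label{eq:odeW}
\frac{h'}h=\frac{ky}{1+ky}\Big(\frac1{1-u}-\frac{b\,h}{aH}\Big)\quad\text{on }(u_*,1),
\qquad\int_0^1y\dd u=a,
\end{equation}
where $y:=\lambda H^{m-1}h^{k+1}(1-u)^k$. The function $h$ is strictly increasing on $(u_*,1)$, and $\ln h$ is integrable.
\end{enumerate}
\end{proposition}

All proofs are given in Section~\ref{proofs}.

\begin{theorem}\label{th:win}
Suppose that $m\ge2$, and let $\lambda$ and $h$ be as in Proposition~\ref{prop:win}. Then for all $c>0$
\[
\E e^{cW}\ge L_{W;n,k}=\frac{aC}{\lambda}\,\exp\{-n\E\ln h(U)\},
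\]
with equality if and only if $cX\eqD\ln h(U)-\E\ln h(U)$.
\end{theorem}

Thus, the extremal distribution has an atom of mass $u_*$ at its left endpoint and no other atoms.

The size of $L_{W;n,k}$ can be described without solving \eqref{eq:odeW}. For $t\ge0$, let
\[
p(t):=\int_t^\infty\frac{s\,e^{-s}}{b+s}\dd s,\qquad\rho=\rho(b):=p(0),\qquad\om:=b\rho,
\]
and let
\[
A(b):=\om^{-\om}\exp\Big\{\om-1-\int_0^\infty p\ln p\dd t\Big\}.
\]
As $b$ goes from $0$ to $1$, the value $\rho(b)$ decreases from $1$ to $1-\delta=0.403\dots$, where $\delta:=\int_0^\infty e^{-s}(1+s)^{-1}\dd s$ is the Euler--Gompertz constant. By dominated convergence, $A$ is positive and continuous on $[0,1]$.

\begin{theorem}\label{th:win asymp}\
\begin{enumerate}[(I)]
\item For all $n>k\ge1$,
\begin{equation}\label{eq:Wlower}
L_{W;n,k}\ge(eK_{n,k+1})^{1-\om}\,e^{-(k+1)\rho}\ge e^{-(k+1)\rho}.
\end{equation}
\item As $k\to\infty$, uniformly in $n>k$,
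\begin{equation}\label{eq:Wasymp}
L_{W;n,k}\sim A(b)\,(eK_{n,k+1})^{1-\om}\,e^{-(k+1)\rho}.
\end{equation}
In particular, if $k\to\infty$ and $k^2/n\to0$, then
\begin{equation}\label{eq:Wlight}
L_{W;n,k}\sim A(1)\,e^{2\delta-1}\Big(\frac k{2\pi}\Big)^{\delta/2}e^{-(1-\delta)k}.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Trimming}\label{trim}

For trimming, the differential equation holds on the whole interval.

\begin{proposition}\label{prop:trim}
There is exactly one pair $(\mu,H)$, with $\mu>0$ and $H\in C^2[0,1)$, such that $h:=H'>0$ and
\begin{equation}\label{eq:odeT}
h'=\mu\,H^{m-1}(1-u)^{k-1}h^2,\qquad H(0)=0,\quad h(0)=1,\quad h(1-)=\infty.
\end{equation}
\end{proposition}

\begin{theorem}\label{th:trim}
Let $\mu$ and $h$ be as in Proposition~\ref{prop:trim}.
\begin{enumerate}[(I)]
\item For all $c>0$,
\[
\E e^{cT}\ge L_{T;n,k}=\frac k\mu\binom nk e^{-k},
\]
with equality if and only if $cX\eqD\ln h(U)-k/m$.
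\item For $k=1$, so that $m=n-1$,
\[
L_{T;n,1}=\frac{1+1/m}{e\,\Gamma(1+1/m)^m}.
\]
This bound is attained exactly when $cX+1/m$ has the gamma distribution with shape $1/m$ and scale $1$. It strictly decreases in $n$, from $2/e$ to the limit $e^{\gamma-1}$.
\item For $k=n-1$, one has $L_{T;n,k}=L_{W;n,k}=ne^{1-n}$.
\end{enumerate}
\end{theorem}

Part (II) contains \eqref{eq:euler}. For general $k$, the bound lies between two elementary expressions whose ratio tends to $1$ as $k\to\infty$.

\begin{theorem}\label{th:trim asymp}
For all $n>k\ge1$,
\begin{equation}\label{eq:Tbounds}
\sqrt k\,e^{-k}\le K_{n,k}\,e^{1-k}\le L_{T;n,k}\le(K_{n,k}+1)\,e^{1-k}.
\end{equation}
Hence $L_{T;n,k}\sim K_{n,k}\,e^{1-k}$ as $k\to\infty$, uniformly in $n>k$.
\end{theorem}

\subsection{Winsorization and trimming: discussion and comparison}\label{discuss}

By Theorems~\ref{th:win asymp} and \ref{th:trim asymp} and by \eqref{eq:K},
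\[
-\ln L_{T;n,k}=k+O(\ln k),\qquad-\ln L_{W;n,k}=\rho(b)\,k+O(\ln k)
\]
as $k\to\infty$, uniformly in $n$. So, to the leading order, each discarded observation costs a factor $e$, whatever the proportion $k/n$. Each Winsorized observation costs a factor $e^{\rho(b)}$, which is about $1.50$ when $k/n$ is small.

These costs have an information-theoretic meaning. Write $X_i=q(U_i)$, where $q$ is a quantile function and $U_1,\dots,U_n$ are the coordinates on the cube $(0,1)^n$ with Lebesgue measure $\P$. Call a probability measure $\Q\ll\P$ \emph{admissible} for $W$ if $\E_\Q W/n\ge\int_0^1q$ for every nondecreasing integrable $q$. Define admissibility for $T$ in the same way, with $T/m$ in place of $W/n$. Such a measure removes the downward bias of the estimator for all parent distributions at once. Let $D(\Q):=\E_\Q\ln(\mathrm d\Q/\mathrm d\P)$.

\begin{proposition}\label{prop:dual}
The minimum of $D(\Q)$ over the measures admissible for $W$ is $-\ln L_{W;n,k}$. For $T$ it is $-\ln L_{T;n,k}$, and it is attained at a measure $\Q$ such that $\E_\Q T/m=\int_0^1q$ for every nondecreasing integrable $q$.
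\end{proposition}

The bounds are also exact worst-case large deviation rates. Let $T_1,T_2,\dots$ be the trimmed sums of independent samples of size $n$. Cram\'er's theorem on the line, which needs no moment assumptions \cite{cerf-petit}, gives
\[
\lim_{r\to\infty}\P(T_1+\dots+T_r\ge0)^{1/r}=\inf_{c\ge0}\E e^{cT}\ge L_{T;n,k},
\]
with equality for the extremal distribution. The same holds for $W$.

Some comments on the assumptions are in order. The extremal distributions are bounded below and, by \eqref{eq:major} below, have exponentially bounded right tails. So the infima over all $c>0$ and all $X$ with $\E X\ge0$ and $\E X^2\le\sigma^2$ are still $L_{W;n,k}$ and $L_{T;n,k}$, for every $\sigma>0$. On the other hand, the assumption of a common distribution cannot be dropped. If $X_2=\dots=X_n=0$, then $W\le T=\min(X_1,0)$, and $\E e^{\min(X_1,0)}$ can be arbitrarily small for a zero-mean $X_1$.

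One may also remove the $j$ smallest observations, where $j<m$. The remaining sum $T'$ satisfies $T'/(m-j)\ge T/m$. For the extremal distribution in Theorem~\ref{th:trim} with $c=1$, one has $X\ge-k/m$, so that $T'\le T+jk/m$. Therefore
\[
L_{T;n,k}\le\inf_X\E e^{cT'}\le e^{jk/m}L_{T;n,k}.
\]
In particular, $e^{\gamma-1}$ is also the best constant over all $n\ge3$ when both the maximum and the minimum are removed.

The question treated here comes from \cite{pin-lower}. That work was continued in \cite{pin-mean}, again for a fixed level and given second moment. Exact bounds on the \emph{expectations} of order statistics and their linear combinations are usually obtained by optimizing over the cone of quantile functions, a method due to Moriguti \cite{moriguti} and developed by Rychlik \cite{rychlik}. For trimmed and Winsorized means, see \cite{dan-rych,bieniek}. Such bias bounds are proportional to a scale parameter $\sigma$. Combined with Jensen's inequality, they give lower bounds of the form $e^{-\mathrm{const}\cdot c\sigma}$, which vanish as $c\sigma\to\infty$. Sharp upper bounds on power moments of order statistics of nonnegative r.v.'s in terms of the mean are given in \cite{papadatos}, and upper bounds on deviation probabilities of the trimmed mean in \cite{oor}. We know of no earlier lower bound on $\E e^{cW}$ or $\E e^{cT}$, for general $n$ and $k$, that is free of $c$ and of the distribution.

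Our proofs also work on the cone of quantile functions, although the functional is now nonlinear. They use the standard duality between exponential moments and relative entropy; see \cite{csiszar}. A related entropy problem, with the distribution of each order statistic prescribed, was solved in \cite{bddf}; in Proposition~\ref{prop:dual} only one mixture of these distributions is constrained. For $k=1$, the trimming problem amounts to the classical one of maximizing the entropy of a positive r.v., here $H(U)$, given its $m$th moment.

\section{Proofs}\label{proofs}

We first treat the two cases together. Let $\ell:=k$ for Winsorization and $\ell:=0$ for trimming, and put $N:=m+\ell$. For a Borel function $q$ on $(0,1)$, let
\[
S(q):=\sum_{j=1}^mq(U_{(j)})+\ell\,q(U_{(m)}),\qquad J(q):=\E e^{S(q)}.
\]
Write $L$ for the corresponding exact bound. Since $S(q+x)=S(q)+Nx$ for constants $x$,
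\begin{equation}\label{eq:L}
L=\inf\Big\{J(q)\exp\Big(-N\int_0^1q\Big)\colon q\text{ is nondecreasing and integrable}\Big\}.
\end{equation}
If $S(q)$ is a.s.\ constant, then $q$ is a.e.\ constant. To see this, fix $U_{(2)},\dots,U_{(n)}$ near $1$ and vary $U_{(1)}$.

Given $q$, we write $h:=e^q$ and $H(u):=\int_0^uh$. Conditioning on $U_{(m)}$, whose density is $Cu^{m-1}(1-u)^k$, gives
\begin{equation}\label{eq:J}
J(q)=C\int_0^1H^{m-1}h^{\ell+1}(1-u)^k\dd u.
\end{equation}
When $J(q)<\infty$, let $\Q_q$ be the measure with $\P$-density $e^{S(q)}/J(q)$. Define the probability density $w$ on $(0,1)$ and the function $M$ by
\[
\E_{\Q_q}S(\varphi)=N\int_0^1\varphi\,w\quad\text{for bounded }\varphi,\qquad M(u):=\int_u^1(w-1).
\]
Then $M(0)=M(1)=0$. By linearity and monotone convergence, admissibility of a measure need only be checked on the indicators of the intervals $(u,1)$. In particular, $\Q_q$ is admissible if and only if $M\ge0$.

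\begin{lemma}\label{lem}\
\begin{enumerate}[(I)]
\item For every admissible $\Q$, one has $L\ge e^{-D(\Q)}$.
\item The infimum in \eqref{eq:L} is positive and attained. The minimizer is unique up to an additive constant and a null set.
\item For a minimizer $q$, one has $M\ge0$, the function $q$ is constant on each component of $\{M>0\}$, and $D(\Q_q)=-\ln L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I)\quad If $D(\Q)<\infty$, then for nondecreasing integrable $q$ Jensen's inequality gives
\[
\ln J(q)\ge\E_\Q S(q)-D(\Q)\ge N\int_0^1q-D(\Q).
\]

(II)\quad Take a minimizing sequence with $\int q_i=0$ and $J(q_i)\le J(0)=1$. The event $\{U_{(1)}>u\}$ shows that $(1-u)^ne^{Nq_i(u)}\le1$, that is,
\begin{equation}\label{eq:major}
q_i(u)\le-\tfrac nN\ln(1-u).
\end{equation}
It follows that $0=\int q_i\le uq_i(u)+n/N$. So the $q_i$ are locally uniformly bounded, and by Helly's theorem a subsequence converges a.e.\ to a nondecreasing $q$. Fatou's lemma gives $J(q)\le L$. By \eqref{eq:major}, it also shows that $q$ is integrable with $\int q\ge0$. Thus $q$ is a minimizer, and $L>0$.

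If $q$ and $\tilde q$ are minimizers with zero integrals, then strict convexity of the exponential function gives $S(q-\tilde q)=0$ a.s. Hence $q=\tilde q$ a.e.

(III)\quad Suppose that $\varphi$ is bounded and $q+\varepsilon\varphi$ is nondecreasing for small $\varepsilon>0$. Differentiating the logarithm of the functional in \eqref{eq:L} at $\varepsilon=0$, we get $\int\varphi\,(w-1)\ge0$. The indicator of $(u,1)$ now gives $M(u)\ge0$.

Next take $\varphi=-q^{(r)}$, where $q^{(r)}:=\max(-r,\min(q,r))$. Then
\[
0\ge\int_0^1q^{(r)}(w-1)=\int_{(0,1)}M\dd q^{(r)}\ge0.
\]
Letting $r\to\infty$, we see that the measure $\mathrm dq$ vanishes on $\{M>0\}$. Splitting $q^{(r)}$ into its positive and negative parts and using monotone convergence, we then get $\int qw=\int q$. So $D(\Q_q)=N\int q-\ln J(q)=-\ln L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:win} and Theorem~\ref{th:win}]
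Equation \eqref{eq:u*}, with $u$ in place of $u_*$, can be rewritten as
\[
\int_0^1s^{m-1}\Big(\frac{1-su}{1-u}\Big)^k\dd s=a.
\]
The left side increases strictly and continuously from $1/m$ to $\infty$ on $(0,1)$. Also, $a=(k+1)/(k+m)>1/m$ for $m\ge2$. This proves part (I).

For any $q$ with $J(q)<\infty$, the $\Q_q$-density of $U_{(m)}$ is
\[
g:=CH^{m-1}h^{k+1}(1-u)^k/J(q).
\]
Given $U_{(m)}=v$, the $m-1$ smaller points, taken in random order, are independent with density $h/H(v)$ on $(0,v)$. Hence
\begin{equation}\label{eq:w}
w=ag+bh\Lambda,\qquad\text{where }\Lambda(u):=\int_u^1\frac gH.
\end{equation}
By Fubini's theorem,
\begin{equation}\label{eq:intw}
\int_0^uw=G(u)+bH(u)\Lambda(u),\qquad\text{where }G(u):=\int_0^ug.
\end{equation}
On an interval where $h$ is constant, \eqref{eq:w} and the identity $a(m-1)-b=kb$ give
\begin{equation}\label{eq:M''}
M''=kg\,\Big(\frac a{1-u}-\frac{bh}H\Big),
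\end{equation}
and the expression in parentheses is strictly increasing there.

\emph{Existence.} Let $q$ be a right-continuous minimizer. By \eqref{eq:w}, $w(u-)\le w(u+)$, with equality only if $h$ is continuous at $u$. At a zero of $M$ in $(0,1)$, the inequality $M\ge0$ forces $w(u-)\ge1\ge w(u+)$. So at every such zero $h$ is continuous and $w=1$.

Suppose that $(u_1,u_2)$ is a component of $\{M>0\}$ with $u_1>0$. Then $M(u_1)=M'(u_1)=0$, and \eqref{eq:M''} applies on $(u_1,u_2)$. The expression in parentheses cannot be negative just to the right of $u_1$, so it is positive on $(u_1,u_2)$. This gives $M(u_2)>0$, a contradiction. Hence $\{M>0\}=(0,u_0)$ for some $u_0\in[0,1]$. If $u_0=1$, then $h$ is constant and $w(1-)=0$, so that $M<0$ near $1$. Thus $u_0<1$.

On $(u_0,1)$ the function $h$ is continuous and $w=1$. By \eqref{eq:w} and the implicit function theorem, $h$ is continuously differentiable there. Put $y:=ag$. Differentiating the identity $y+bh\Lambda=1$ and the definition of $g$, we obtain
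\[
y'+(1-y)\frac{h'}h=\frac{b\,y\,h}{aH}
\]
and
\begin{equation}\label{eq:y'}
\frac{y'}y=(m-1)\frac hH+(k+1)\frac{h'}h-\frac k{1-u}.
\end{equation}
Since $m-1-b/a=kb/a$, elimination of $y'$ yields the differential equation in \eqref{eq:odeW} on $(u_0,1)$. As $h'\ge0$ and $H\le uh$, that equation implies $u\ge b$ on $(u_0,1)$. So $u_0\ge b>0$, and we can normalize $q$ to vanish on $(0,u_0]$.

The relations $w(u_0)=1$ and $M(u_0)=0$, together with \eqref{eq:w} and \eqref{eq:intw}, now give $G(u_0)=au_0g(u_0)$. This is \eqref{eq:u*}, whence $u_0=u_*$. Thus $H$ and $\lambda:=aC/J(q)$ form a pair as required. On $(u_*,1)$ we have $M=0$, so by \eqref{eq:M''} the function $h$ is not constant on any subinterval. Once the pair is shown to be unique, Theorem~\ref{th:win} follows from \eqref{eq:L} and Lemma~\ref{lem}(II).

\emph{Uniqueness.} Denote the minimizer just normalized by $\hat q$. Let $(\lambda,H)$ be any pair as in part (II), and put $q:=\ln h$, which is not assumed to be monotone. Then $J(q)=aC/\lambda$ and $g=y/a$.

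Let $z:=(1-y)H/h$. Relations \eqref{eq:odeW} and \eqref{eq:y'} give $z'=1-g$ on $(u_*,1)$, and \eqref{eq:u*} gives $z(u_*)=u_*-G(u_*)$. Hence $z(1-)=0$. Also $(z/H)'=-bg/H$, so that $z=bH\Lambda$. This means that $w=1$ on $[u_*,1)$.

In particular, $y<1$ there. Therefore $h=O\big((1-u)^{-k/(k+1)}\big)$, and $H$ is bounded. By \eqref{eq:odeW}, $q+\frac ba\ln H$ is nondecreasing on $(u_*,1)$, so $q$ is bounded below. Thus $q$ is integrable.

The function $q-\hat q$ vanishes on $(0,u_*)$, and the densities $w$ for $q$ and $\hat q$ both equal $1$ on $(u_*,1)$. Consequently,
\[
\E_{\Q_q}S(q-\hat q)-\E_{\Q_{\hat q}}S(q-\hat q)=0.
\]
The left side is the sum of the two relative entropies between $\Q_q$ and $\Q_{\hat q}$. So these measures coincide, $S(q-\hat q)$ is a.s.\ constant, and $q=\hat q$. This also determines $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:win asymp}]
If $m=1$, then $b=\om=0$, $\rho=A(0)=1$, and $K_{n,n}=n$. In this case \eqref{eq:Wasymp} and the first inequality in \eqref{eq:Wlower} are equalities, by Theorem~\ref{th:trim}(III), whose proof does not use the present theorem. The second inequality in \eqref{eq:Wlower} always follows from \eqref{eq:K}.

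So let $m\ge2$. Put $\ka:=k+1$, $K:=K_{n,\ka}=Cb^{m-1}a^\ka$, and $V:=U_{(m)}$. From the definition of $p$,
\begin{equation}\label{eq:p}
e^{-t}-p(t)=b\int_t^\infty\frac{e^{-s}}{b+s}\dd s,\qquad\int_0^\infty p=1-\om.
\end{equation}
Moreover, $e^tp(t)=\int_0^\infty\frac{t+s}{b+t+s}\,e^{-s}\dd s$ increases from $\rho$ to $1$.

We use the change of variables $u(t):=1-ae^{-t}$, with inverse $t(u)$. For a piecewise continuous function $\psi$ on $[0,\infty)$, let $q_\psi:=0$ on $(0,b)$ and
\[
q_\psi(u(t)):=t-b\ln\frac{\Phi_\psi(t)}b+\frac{\psi(t)}\ka,
\qquad\text{where }\Phi_\psi(t):=b+\int_0^te^{\psi/\ka}.
\]
Differentiation shows that the corresponding $H$ is given by $H(u(t))=b^b\Phi_\psi(t)^a$. Since $a(m-1)=b\ka$, it follows that $H^{m-1}h^\ka=b^{m-1}e^{\ka t+\psi(t)}$. So, as in \eqref{eq:J},
\begin{equation}\label{eq:key}
\E\big[e^{S(q_\psi)};\ t(V)\in\mathrm dt\big]=Ke^{\psi(t)}\dd t\qquad(t>0).
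\end{equation}
For $\psi=0$ one has $\Phi_0(t)=b+t$, and integration by parts gives $n\int_0^1q_0=\ka\rho$.

(I)\quad Let
\[
R:=K^{-1}e^{S(q_0)}\,p(t(V))\ii{V>b},\qquad\mathrm d\Q:=(\om+R)\dd\P.
\]
By \eqref{eq:key}, $t(V)$ has density $p$ under the measure $R\dd\P$. By \eqref{eq:p}, $\Q$ is therefore a probability measure. Let us show that it is admissible.

As in \eqref{eq:w}, $\E RS(\varphi)=n\int\varphi\,w_R$, where $w_R=b^a\int_0^\infty p\,\Phi_0^{-a}$ on $(0,b)$ and
\[
w_R(u(t))=e^tp(t)+b\,e^t\Phi_0(t)^{-b}\int_t^\infty p\,\Phi_0^{-a}\qquad(t>0).
\]
Next,
\[
b\int_t^\infty p\,\Phi_0^{-a}=\Phi_0(t)^b\big(e^{-t}-p(t)\big),
\]
since both sides vanish at $\infty$ and have the same derivative by \eqref{eq:p}. Hence $w_R=1-\rho$ on $(0,b)$ and $w_R=1$ on $(b,1)$.

Let $\varphi$ be the indicator of $(u,1)$. If $u\ge b$, then already $\E RS(\varphi)=n(1-u)$. Suppose that $u<b$, and let $B$ be the number of the $U_i$ that exceed $u$. Since $B\le n$,
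\[
S(\varphi)=B\ii{B\ge\ka}\ge(B-\ka)/b.
\]
So $\E S(\varphi)\ge n(b-u)/b$, and
\[
\tfrac1n\E_\Q S(\varphi)\ge\rho(b-u)+(1-\rho)(b-u)+a=1-u.
\]
Thus $\Q$ is admissible.

Since $q_0=0$ on $(0,b)$ and $w_R=1$ on $(b,1)$,
\begin{equation}\label{eq:RlnR}
\E R\ln R=\ka\rho+\int_0^\infty p\ln p-(1-\om)\ln K.
\end{equation}
Convexity of $x\ln x$ gives $D(\Q)\le\E R\ln R-(1-\om)\ln(1-\om)$. Because $e^tp(t)$ increases, $p(t)\le\int_t^\infty p$, and so
\[
\int_0^\infty p\ln p\le\int_0^{1-\om}\ln x\dd x=(1-\om)\big(\ln(1-\om)-1\big).
\]
Therefore $D(\Q)\le\ka\rho-(1-\om)\ln(eK)$, and Lemma~\ref{lem}(I) yields \eqref{eq:Wlower}.

(II)\quad All estimates below are uniform in $n$. Relation \eqref{eq:Wasymp} is equivalent to
\begin{equation}\label{eq:goal}
-\ln L=\om\ln\om+\ka\rho+\int_0^\infty p\ln p-(1-\om)\ln K+o(1).
\end{equation}

\emph{Lower bound on $L$.} The inequality $\ln(1+x)\le\sqrt x$ gives
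\[
D(\Q)\le\om\ln\om+\E R\ln R+2\E\sqrt{\om R}.
\]
Fix $\varepsilon>0$. Since $p\le1$ and $\E R\le1$, the Cauchy--Schwarz inequality gives
\[
\E\sqrt R\le\sqrt\varepsilon+\P(t(V)>\varepsilon)^{1/2}.
\]
The event $\{t(V)>\varepsilon\}$ means that a binomial r.v.\ with mean $\ka e^{-\varepsilon}$ is at least $\ka$. By Chebyshev's inequality, its probability is at most $\ka^{-1}(1-e^{-\varepsilon})^{-2}$. Hence $\E\sqrt R\to0$. Now \eqref{eq:RlnR} and Lemma~\ref{lem}(I) give \eqref{eq:goal} with $\le$ in place of $=$.

\emph{Upper bound on $L$.} Let $\tau:=b^{1/2}\ka^{-2/5}\le1$ and
\[
\psi_1(t):=(m-1)\ln\frac{u(t)}b-\ka t,\qquad\psi_2(t):=\ln\frac{p(t)}{\om K}.
\]
Take $\psi:=\psi_1$ on $[0,\tau)$ and $\psi:=\psi_2$ on $[\tau,\infty)$. For $t<\tau$ one has $\Phi_\psi(t)=b\,(u(t)/b)^{1/a}$. Hence $H(u)=u$ and $q_\psi(u)=0$ for $u<u(\tau)$. By \eqref{eq:key},
\begin{equation}\label{eq:Jupper}
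J(q_\psi)\le1+\frac{1-\om}\om=\frac1\om.
\end{equation}

We need some estimates on $\psi_1$ and $\psi_2$. Note that $\ka b=\ka(m-1)/(\ka+m-1)$ lies in $[\frac12,\ka]$, and that $\om K\asymp\sqrt{\ka b}$ by \eqref{eq:K}. Since $e^tp(t)$ increases within $[1-\delta,1]$,
\begin{equation}\label{eq:psi2}
-t-O(\ln\ka)\le\psi_2(t)\le O(1),\qquad\psi_2'\ge-1.
\end{equation}
Next, $\psi_1(0)=0$ and $-\psi_1'(t)=\ka(1-e^{-t})/u(t)$, where $b\le u(t)\le b+t$. It follows that
\begin{equation}\label{eq:psi1}
0\le-\psi_1\le\frac{\ka\tau^2}{2b}=\frac{\ka^{1/5}}2\quad\text{on }[0,\tau],
\qquad-\psi_1(\tau)\ge\frac{\ka\tau^2}{4(b+\tau)}\ge\frac{\ka^{1/10}}{12}.
\end{equation}
The last step uses $\ka\tau=\sqrt{\ka b}\,\ka^{1/10}$.

Let us check that $q_\psi$ is nondecreasing for large $\ka$. Its jump at $u(\tau)$ is $(\psi_2(\tau)-\psi_1(\tau))/\ka$, which is positive for large $\ka$ by \eqref{eq:psi2} and \eqref{eq:psi1}. Since $\psi_1(t)\ge-\ka t$, we have $\Phi_\psi(\tau)\ge b+\tau/2\ge b\,(1+\ka^{-2/5}/2)$. So, for $t>\tau$ and large $\ka$,
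\[
\frac{\mathrm d}{\mathrm dt}\,q_\psi(u(t))
=1-\frac{b\,e^{\psi_2/\ka}}{\Phi_\psi}+\frac{\psi_2'}\ka
\ge1-\frac{1+O(1/\ka)}{1+\ka^{-2/5}/2}-\frac1\ka>0.
\]
In particular, $0\le q_\psi(u(t))\le t+O(1)$, so $q_\psi$ is integrable.

It remains to bound its integral from below. We use $\ln x\le x-1$, then Fubini's theorem with \eqref{eq:p}, and then the inequality $e^x\le1+x+x^2$ for $x\le1$. For large $\ka$ this gives
\begin{align*}
n\int_0^1q_\psi
&=\ka\rho+\int_0^\infty\psi\,e^{-t}\dd t-\ka b\int_0^\infty e^{-t}\ln\frac{\Phi_\psi(t)}{b+t}\dd t\\
&\ge\ka\rho+\int_0^\infty\psi\,e^{-t}\dd t-\ka\int_0^\infty\big(e^{\psi/\ka}-1\big)\big(e^{-t}-p\big)\dd t\\
&\ge\ka\rho+\int_0^\infty\psi\,p\dd t-\frac1\ka\int_0^\infty\psi^2e^{-t}\dd t.
\end{align*}
By \eqref{eq:psi2} and \eqref{eq:psi1}, the last term is $O(\ka^{-3/5})$, and $\int(\psi-\psi_2)p=O(\tau\ka^{1/5})=o(1)$. Hence
\[
n\int_0^1q_\psi\ge\ka\rho+\int_0^\infty p\ln p-(1-\om)\ln(\om K)-o(1).
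\]
Together with \eqref{eq:L} and \eqref{eq:Jupper}, this completes the proof of \eqref{eq:goal}.

Finally, suppose that $k\to\infty$ and $k^2/n\to0$. Then $\rho$ and $\om$ both equal $1-\delta+O(k/n)$, and $K\sim\sqrt{k/(2\pi)}$ by Stirling's formula. This gives \eqref{eq:Wlight}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trim} and Theorem~\ref{th:trim}]
Now $\ell=0$. We condition on $U_{(m+1)}$, whose density is $k\binom nkv^m(1-v)^{k-1}$. For any $q$ and any $\varphi\ge0$, this gives
\begin{equation}\label{eq:wT}
\E e^{S(q)}S(\varphi)=mk\binom nk\int_0^1\varphi\,hZ,
\end{equation}
where $Z(u):=\int_u^1H(v)^{m-1}(1-v)^{k-1}\dd v$. Thus $w=k\binom nkhZ/J(q)$ whenever $J(q)<\infty$.

Let $q$ be a right-continuous minimizer. On a component of $\{M>0\}$, the function $h$ would be constant, so $w$ would be decreasing and $M$ convex. This is impossible, since $M$ vanishes at both ends of the component. So $M=0$, and $hZ$ is constant. As $0<Z(0)<\infty$, we can normalize $q$ so that $h(0+)=1$. Then $1/h=\mu Z$ for some $\mu>0$, and \eqref{eq:odeT} follows.

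Conversely, let $(\mu,H)$ satisfy \eqref{eq:odeT}. Then $q:=\ln h$ increases from $0$, and $1/h=\mu Z$. Taking $\varphi=1$ in \eqref{eq:wT}, we get $J(q)=k\binom nk/\mu$, and hence $w=1$. By \eqref{eq:odeT} and \eqref{eq:J},
\[
\int_0^1q=\int_0^1(1-u)\,q'\dd u=\mu\int_0^1H^{m-1}h\,(1-u)^k\dd u=\frac{\mu J(q)}C=\frac km.
\]
So $\Q_q$ is admissible, with $D(\Q_q)=k-\ln J(q)$. Lemma~\ref{lem}(I) and \eqref{eq:L} show that $L=J(q)e^{-k}$ and that $q$ is a minimizer. By Lemma~\ref{lem}(II), this proves the proposition and part (I) of the theorem.

(II)\quad For $k=1$, equation \eqref{eq:odeT} integrates to $\ln h=\mu H^m/m$. Therefore $H(1-)=\infty$, and $H(U)$ has the density $\exp(-\mu x^m/m)$ on $(0,\infty)$. This density must integrate to $1$, which gives $\mu=m\,\Gamma(1+1/m)^m$. It also follows that $\ln h(U)=\mu H(U)^m/m$ has the stated gamma distribution.

To prove the monotonicity, write $\ln L_{T;n,1}=f(x)/x-1$, where $x:=1/m$ and $f(x):=x\ln(1+x)-\ln\Gamma(1+x)$. We have $f(0)=0$, $f'(0)=\gamma$, and
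\[
f''(x)=\frac1{1+x}-\sum_{j\ge2}\frac1{(x+j)^2}>0.
\]
So $f(x)/x$ strictly decreases to $\gamma$ as $x\downarrow0$.

(III)\quad For $m=1$ one has $Z(u)=(1-u)^k/k$, whence $\mu=k$. Also, $W=nT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trim asymp}]
For $\alpha\in(0,1)$, put $\beta:=1-\alpha$ and $t(u):=\ln\frac\alpha{1-u}$, and let $q(u):=\max(t(u),0)/\beta$. Then $\int_0^1q=\alpha/\beta$, and $H(u)=\beta e^{\alpha t(u)/\beta}$ for $u\ge\beta$. With $V:=U_{(m+1)}$, it follows that
\begin{equation}\label{eq:keyT}
\E\big[e^{S(q)};\ t(V)\in\mathrm dt\big]=k\binom nk\alpha^k\beta^m\,e^{(m\alpha/\beta-k)t}\dd t\qquad(t>0).
\end{equation}

For the lower bound, take $\alpha=k/n$, and let $\Q$ have the $\P$-density
\[
K_{n,k}^{-1}\,e^{S(q)-t(V)}\ii{V>\beta}.
\]
By \eqref{eq:keyT}, $\Q$ is a probability measure under which $t(V)$ is standard exponential. Given $V$, the $m$ smaller points, taken in random order, have the density $h/H(V)$ on $(0,V)$. With $s:=\max(t(u),0)$, their unconditional density at $u$ is
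\[
e^{s/\beta}\int_s^\infty\frac{e^{-t}}{\beta e^{\alpha t/\beta}}\dd t=1.
\]
So $\Q$ is admissible, and $D(\Q)=k-1-\ln K_{n,k}$. Lemma~\ref{lem}(I) and \eqref{eq:K} give the first two inequalities in \eqref{eq:Tbounds}.

The last inequality is trivial for $k=1$, since $L\le1$. For $k\ge2$, take $\alpha=(k-1)/(n-1)$, so that $m\int q=m\alpha/\beta=k-1$. On the event $\{V\le\beta\}$ one has $S(q)=0$. So \eqref{eq:keyT} gives
\[
J(q)\le1+k\binom nk\alpha^k\beta^m\le1+K_{n,k},
\]
because $\alpha^k(1-\alpha)^m$ is largest at $\alpha=k/n$. It remains to apply \eqref{eq:L}. The asymptotic statement follows from \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
By parts (I) and (III) of Lemma~\ref{lem}, the minimum equals $-\ln L$ and is attained at $\Q_q$, where $q$ is a minimizer in \eqref{eq:L}. For trimming, it was shown above that this measure has $w=1$, which is the last assertion.
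\end{proof}

\end{document}
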